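# Max-Min Diversification and Submodular Utility under Fairness Constraints: When Is the Two-Round Algorithm Optimal?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and problem definition

A good summary is informative, does not repeat itself, and gives every source its agreed share. Consider a news digest that must take a prescribed number of articles from each outlet. Each article reports on at most one story, and the distance between two articles is the height of their lowest common ancestor in a subject taxonomy. Covering as many stories as possible is a max-flow problem. So is keeping the two closest articles as far apart as possible. An editor who cares about the sum of the two scores can solve both problems and keep the better digest, which secures half of the optimum. We show that no efficient algorithm guarantees a larger constant fraction, unless P = NP.

**Problem Definition:** A dataset $\mathcal X$ of $n$ items is partitioned into groups $\mathcal X_1,\dots,\mathcal X_m$ with quotas $k_i\le|\mathcal X_i|$, where $k=\sum_i k_i\ge2$. A set $S$ is *fair* if $|S\cap\mathcal X_i|=k_i$ for all $i$. We are also given a metric $d$, a monotone nonnegative submodular utility $f$, and $\lambda>0$. The problem, introduced by Moumoulidou [17], is

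$$\underset{S\text{ fair}}{\text{maximize}}\quad val(S)=f(S)+\lambda\,div(S),\qquad div(S)=\min_{x,y\in S,\ x\ne y}d(x,y).\tag{1}$$

The case $f=0$ is *fair Max-Min diversification*. The number of groups $m$ is part of the input. An $\alpha$-approximation, for $\alpha\ge1$, is a deterministic polynomial-time algorithm that returns a fair set of value at least $OPT/\alpha$.

The algorithm of [17] is a *two-round algorithm*. It computes one fair set without looking at $d$, another without looking at $f$, and returns the better one. We ask whether this is the best one can do: **how much harder does fair diversification become when a utility is added?**

**Results:** Let $\rho$ be the best factor achievable for fair Max-Min diversification on a class of metrics, and assume P ≠ NP.

1. If $f$ counts distinct topics and each item has at most one topic, the best factor for problem 1 is **exactly $\rho+1$**, and two rounds suffice (Theorem 1). This holds for every class of metrics closed under adding distant clusters, including general metrics, the line and ultrametrics. The proof does not need the value of $\rho$.
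2. In particular, no factor below **3** is possible, even on the line. The lower bound inherited from earlier work is 2.
3. For general submodular utilities, two rounds are **not** optimal. On metrics within a factor 2 of an ultrametric we give a **$(3+\varepsilon)$-approximation, which is tight** (Theorem 3 and Corollary 1). On the same metrics, no two-round algorithm beats $2+\frac e{e-1}\approx3.58$ (Theorem 4).

## 2 Background and related work

**Utilities and metrics:** We access $f$ through a value oracle and write $f(x\mid A)=f(A+x)-f(A)$. We assume $f(\emptyset)=0$, since adding a nonnegative constant preserves every guarantee. We call $f$ a *topic count* if each item has at most one topic and $f(S)$ is the number of distinct topics in $S$.

**Definition 1.** *An ultrametric is a metric $u$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$ for all $x,y,z$. For $D\ge1$, the class $\mathcal U_D$ consists of the metrics $d$ that satisfy $u\le d\le Du$ for some ultrametric $u$.*

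**Definition 2.** *A nonempty class $\mathcal C$ of finite metrics is* extensible *if the following can be done in polynomial time. Given $(\mathcal X,d)\in\mathcal C$, a set $\mathcal Y$ of new items partitioned into clusters, and rationals $0<\eta<\gamma$, extend $d$ to a metric in $\mathcal C$ on $\mathcal X\cup\mathcal Y$ in which each cluster has diameter at most $\eta$ and is at distance at least $\gamma$ from all other items.*

The class of all metrics and each $\mathcal U_D$ are extensible: use distance $\eta$ inside a cluster, and $\max\{\gamma,\operatorname{diam}\mathcal X\}$ for all other new pairs. For the line, place the clusters in short, widely spaced intervals.

We write $\rho(\mathcal C)$ for the infimum of the constants $\alpha$ such that fair Max-Min diversification on $\mathcal C$ has an $\alpha$-approximation, with $\inf\emptyset=\infty$. We define $\tau_{top}(\mathcal C)$ and $\tau_{sub}(\mathcal C)$ in the same way for problem 1, with topic counts and with all monotone submodular utilities respectively.

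**Diversity Maximization:** Without groups, the optimal factor for Max-Min diversification is 2 [19]. With exact quotas, FAIR-FLOW gives $3m-1$ [17, 18], which Addanki et al. [1] improved to $m+1$. Recent work obtains factor 6 in time $2^{O(m2^m)}\mathrm{poly}(n)$ [15] and factor 4 in time $2^{O(k)}\mathrm{poly}(n)$ [16]. Ansari et al. [2] obtain factor 4 for constant $m$ and factor 2 for $m=2$.

The two-round approach goes back to Dasgupta et al. [9], and [17] derives the factor $2(3m-1)$ for problem 1. When there are no groups and *at most* $k$ items are selected, Fahrbach et al. [11] achieve factor $2+\varepsilon$ for the same objective. Our lower bound shows that this guarantee does not extend to exact fairness constraints.

**Submodular Maximization:** Under one matroid constraint the optimal factor is $\frac e{e-1}$ [5, 12], and $\frac e{e-1}+\varepsilon$ is achievable deterministically [4]. Chekuri et al. [8] study common bases of two matroids. They relate this problem to submodular orienteering [7], and under stronger assumptions than P ≠ NP they prove nearly logarithmic hardness, already for bipartite perfect matchings.

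Our Lemma 2 follows this route from paths to matchings, with a recursive construction in the style of Halperin and Krauthgamer [13]. We give a full proof because we need NP-hardness, perfect completeness and one topic per item. Our algorithm fixes the weight of an item at its marginal value on arrival, an idea from streaming algorithms [6], and combines it with the classical exchange graph of matroid intersection.

**Tools:** We use three known facts. The first is Feige's theorem [12], in the form stated in [14, Section 2].

**Fact 1.** *For all constants $c_0,\varepsilon_0>0$, a formula $\varphi$ can be mapped in polynomial time to an integer $q$ and a family of equal-size subsets of a universe $U$ with the following properties. If $\varphi$ is satisfiable, some $q$ of the sets partition $U$. Otherwise, any $\ell\le c_0q$ of the sets cover at most a $1-(1-1/q)^\ell+\varepsilon_0$ fraction of $U$.*

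We may assume that the sets have size $|U|/q$ and that $q$ exceeds any fixed constant. If either condition fails, we can decide $\varphi$ in polynomial time and substitute a fixed instance: $U=[q]$ with all singletons, or with only one singleton.

**Fact 2** (Edmonds [10]). *The intersection of the base polytopes of two matroids is the convex hull of their common bases. A maximum-weight common basis can be found in polynomial time.*

**Fact 3** (Brualdi [3]). *For bases $M,O$ of a matroid, there is a bijection $\pi:O\setminus M\to M\setminus O$ such that $M-\pi(o)+o$ is a basis for every $o\in O\setminus M$.*

## 3 Approach

We start with the standard observation that the factors of the two rounds add.

**Lemma 1.** *Every class $\mathcal C$ satisfies $\tau_{top}(\mathcal C)\le\rho(\mathcal C)+1$ and $\tau_{sub}(\mathcal C)\le\rho(\mathcal C)+\frac e{e-1}$, using two-round algorithms.*

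*Proof.* Let the fair set $S_1$ be $\alpha_1$-approximate for $f$, and let the fair set $S_2$ be $\alpha_2$-approximate for $div$. Then

$$OPT\le\alpha_1f(S_1)+\alpha_2\lambda\,div(S_2)\le(\alpha_1+\alpha_2)\max\{val(S_1),val(S_2)\}.$$

Fair sets are the bases of a partition matroid, so we can take $\alpha_1=\frac e{e-1}+\varepsilon$. For a topic count we can take $\alpha_1=1$. Compute a maximum flow in which group $i$ supplies up to $k_i$ units to the topics occurring in it and each topic accepts one unit. Then extend the corresponding items to a fair set. □

**The cost of a topic count:** For the converse we need instances in which utility is hard to obtain once we insist on any diversity at all. Given a partition into clusters, call a set *collision-free* if it has at most one item in each cluster.

**Lemma 2.** *For every constant $\sigma>0$, a formula $\varphi$ can be mapped in polynomial time to a dataset $\mathcal Y$ with unit quotas, a partition of $\mathcal Y$ into clusters, and a topic count $f$ with $N$ topics, such that:*

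- *if $\varphi$ is satisfiable, some fair collision-free set has utility $N$;*
- *otherwise, every fair collision-free set has utility at most $\sigma N$.*

*Proof.* Let $J=\lceil2/\sigma\rceil$ and $\beta=4^{-J}/2$. Apply Fact 1 with $c_0=J$, $\varepsilon_0=\beta$ and $q\ge2$. Since $(1-1/q)^q\ge1/4$, in the unsatisfiable case any $Jq$ or fewer sets miss at least a $\beta$ fraction of $U$. Choose a constant $h\ge1$ with $(1-\beta)^h\le\sigma/2$.

Let $H$ be the acyclic digraph that consists of $q$ stages in series. For every set $A$ of the family, each stage has a separate path from its start to its end whose arcs are labeled by the elements of $A$. Every source–sink path in $H$ has exactly $|U|$ arcs.

Let $G_0$ be a single arc with the empty label. Obtain $G_{j+1}$ from $G_j$ by replacing each arc, with label $a\in U^j$, by a copy of $H$ in which label $b$ becomes $(a,b)$. The graph $G_h$ has polynomial size. The topics are the $N=|U|^h$ elements of $U^h$.

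If $\varphi$ is satisfiable, following the partition of $U$ in every visited copy of $H$ gives a source–sink path that sees every topic.

Suppose that $\varphi$ is unsatisfiable, and fix a source–sink path in $G_h$. It projects to a path $P_j$ in each $G_j$. For $a\in U^j$, let $\mu(a)$ be the number of arcs of $P_j$ labeled $a$. Each traversal of $H$ uses $|U|$ arcs, so

$$\sum_{b\in U}\mu(a,b)=|U|\,\mu(a).$$

Draw $b_1,\dots,b_h$ independently and uniformly from $U$. Then $Z_j=\mu(b_1,\dots,b_j)$ is a nonnegative integer martingale with $Z_0=1$. By the maximal inequality, it ever exceeds $J$ with probability at most $1/J$. Whenever $1\le Z_j\le J$, the corresponding traversals of $H$ use at most $Jq$ sets, so $Z_{j+1}=0$ with conditional probability at least $\beta$. Zero is absorbing. Hence the fraction of topics seen by the path is

$$\Pr[Z_h\ge1]\le1/J+(1-\beta)^h\le\sigma.$$

It remains to turn paths into fair sets. Each vertex of $G_h$ other than the sink defines a group with quota 1. Each vertex other than the source defines a cluster. An arc $(v,v')$ becomes an item in group $v$ and cluster $v'$, with its label as topic. Each internal vertex $v$ also gets an *idle* item in group $v$ and cluster $v$, with no topic.

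A source–sink path, together with the idle items of the vertices it misses, is fair and collision-free. Conversely, consider the arcs selected by a fair collision-free set. If one of them enters an internal vertex $v$, the idle item of $v$ is excluded, so a selected arc leaves $v$. By acyclicity, every selected arc therefore leads to the sink along selected arcs. At most one selected arc enters each vertex, so they all lie on one path. This path starts at the source, whose group contains only arcs. □

We now place this dataset next to an instance of fair Max-Min diversification. An algorithm for problem 1 must then either find good diversity or certify that $\varphi$ is satisfiable. It might always do the latter on the formulas we try. We therefore use formulas that describe *the diversification instance itself*, so that either outcome helps us solve it.

**Theorem 1.** *Let $\mathcal C$ be extensible, and suppose that problem 1 with topic counts has an $\alpha$-approximation on $\mathcal C$ for a constant $\alpha$.*

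*(a) If $\alpha<2$, then P = NP.*

*(b) If $\alpha\ge2$, then fair Max-Min diversification on $\mathcal C$ has an $(\alpha-1+\varepsilon)$-approximation for every constant $\varepsilon>0$.*

*Consequently, if P ≠ NP, then $\tau_{top}(\mathcal C)=\rho(\mathcal C)+1$ for every extensible class $\mathcal C$.*

*Proof.* Let $L=\alpha-1+\varepsilon$ and $\sigma=\varepsilon/(2\alpha)$, so that $(1+L)/\alpha=1+2\sigma$. Fix a fair Max-Min instance $\mathcal X$ in $\mathcal C$ with optimum $\gamma^*$, and consider the following procedure.

> **Algorithm 1** TEST$(\gamma,\varphi)$
>
> 1. Build $\mathcal Y$, $f$ and $N$ from $\varphi$ using Lemma 2. Items of $\mathcal X$ keep their groups and quotas and have no topic.
> 2. Extend the metric to $\mathcal X\cup\mathcal Y$ with parameters $\gamma$ and $\eta=\min\{\gamma/2,\ \sigma\gamma/L\}$. Set $\lambda=LN/\gamma$.
> 3. Run the $\alpha$-approximation to get $S$. *Record* $S\cap\mathcal X$, which is fair for $\mathcal X$.
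> 4. *Accept* if and only if $S\cap\mathcal Y$ is collision-free and $f(S)>\sigma N$.

We claim that

$$\text{TEST}(\gamma^*,\varphi)\text{ decides }\varphi\text{ correctly, or records a set of diversity greater than }\gamma^*/L.\tag{2}$$

By Lemma 2, it never accepts an unsatisfiable formula. If $\varphi$ is satisfiable, then $OPT\ge N+\lambda\gamma^*=(1+L)N$, so $val(S)\ge(1+2\sigma)N$. A collision would give $val(S)\le N+\lambda\eta\le(1+\sigma)N$. Hence $S\cap\mathcal Y$ is collision-free. If TEST nevertheless rejects, then $f(S)\le\sigma N$, and

$$\lambda\,div(S\cap\mathcal X)\ge\lambda\,div(S)\ge(1+\sigma)N>\lambda\gamma^*/L.$$

This proves (2).

For (a), choose $\varepsilon$ so that $L<1$, and use any fixed instance $\mathcal X$. No fair set has diversity above $\gamma^*$, so by (2), TEST decides satisfiability.

For (b), do the following for each pairwise distance $\gamma$ in $\mathcal X$. Start with $P=\emptyset$ and scan the items $x\in\mathcal X$. Encode the NP statement "some fair set of diversity at least $\gamma$ contains $P+x$" as a formula $\varphi$, and add $x$ to $P$ if TEST$(\gamma,\varphi)$ accepts. After the scan, record $P$ if it is fair. Finally, return the most diverse set recorded anywhere.

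Consider the scan with $\gamma=\gamma^*$. If some call answers incorrectly, then by (2) it records a set of diversity above $\gamma^*/L$. Otherwise the final $P$ is contained in an optimal set. Every item of that set was accepted at its turn, so $P$ equals that set. Since $L\ge1$, both cases give an $L$-approximation.

The last assertion follows from (a), (b) and Lemma 1. □

**Going beyond two rounds:** For general submodular utilities, Lemma 1 pays $\frac e{e-1}$ instead of 1. This bound would be tight if two difficulties could occur together: fair sets of nearly optimal utility are hard to find, and collision-free fair sets of any substantial utility are hard to find. Each difficulty occurs on its own, by Fact 1 and Lemma 2. We now show that they exclude each other.

**Theorem 2.** *Let $\mathcal M_1,\mathcal M_2$ be loopless matroids of rank $k$ on $\mathcal X$ that have a common basis. Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $W=\max_xf(\{x\})$. In time polynomial in $n$ and $1/\varepsilon$ one can find a common basis $M$ and an independent set $R$ of $\mathcal M_1$ such that every common basis $O$ satisfies*

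$$f(O)\le f(M\cup R)+f(M)+\varepsilon W\le f(R)+2f(M)+\varepsilon W.$$

The algorithm searches for an improving exchange cycle, which may be long. It stores at most one *fallback* item for each item of $M$, and evaluates new items on top of everything stored. An improving cycle then yields a true gain in $f$. If no cycle is found, the stored items account for the missing utility, and they form an independent set.

Assume $W>0$, since otherwise the theorem is trivial. Let $\delta=\varepsilon W/(2k)$, and let $\lfloor\cdot\rfloor_\delta$ and $\lceil\cdot\rceil_\delta$ denote rounding to multiples of $\delta$. For a common basis $M$ and $x\notin M$, define

$$E_i(x)=\{a\in M:\ M-a+x\text{ is a basis of }\mathcal M_i\},\qquad i=1,2.$$

These sets are nonempty because there are no loops.

Given $R\subseteq\mathcal X\setminus M$ and weights $w$, the digraph $G(M,R)$ has vertex set $M\cup R$. For each $r\in R$ it has arcs $a\to r$ for $a\in E_1(r)$, and $r\to b$ for $b\in E_2(r)$. A vertex $r\in R$ has *gain* $w(r)$, and a vertex $a\in M$ has gain $-w(a)$. The gain of a walk is the sum of the gains of the tails of its arcs.

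If no cycle has positive gain, the *label* $p(v)$ is the largest gain of a walk that starts at $v$ and ends in $M$. We write $\ell(v)$ for the fewest arcs on a walk attaining it. Walks with no arcs are allowed, so $p\ge0$ on $M$. Both quantities can be computed by the Bellman–Ford algorithm.

> **Algorithm 2** FALLBACK
>
> 1. Let $M$ be any common basis.
> 2. *(New phase.)* Write $M=\{a_1,\dots,a_k\}$. Set $w(a_j)=\lceil f(a_j\mid\{a_1,\dots,a_{j-1}\})\rceil_\delta$ for all $j$, and $R=\emptyset$.
> 3. Look for $x\notin M\cup R$, $a\in E_1(x)$ and $b\in E_2(x)$ with
> $$\lfloor f(x\mid M\cup R)\rfloor_\delta-w(a)+p(b)>p(a).$$
> If there are none, **return** $(M,R)$.
> 4. Set $w(x)=\lfloor f(x\mid M\cup R)\rfloor_\delta$ and add $x$ to $R$.
> 5. If $G(M,R)$ has a cycle of positive gain, replace $M$ by a maximum-weight common basis inside $M\cup R$, and go to step 2.
> 6. *(Prune.)* Recompute $p$ and $\ell$. Sort $R$ by decreasing $p$, breaking ties by increasing $\ell$ and then arbitrarily. For each $a\in M$ with an outgoing arc, let $r_a$ be its first out-neighbor in this order. Keep only the items $r_a$ in $R$, and go to step 3.

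**Lemma 3.** *Step 6 makes $R$ independent in $\mathcal M_1$, and its deletions do not change $p(a)$ for any $a\in M$.*

*Proof.* An item $r\notin M$ satisfies $a\in E_1(r)$ exactly when it lies outside the $\mathcal M_1$-span of $M-a$. Thus $r_a$ lies outside this span, while all items before it in the order lie inside. No retained item is spanned by its predecessors, so the retained set is independent.

Deleting vertices cannot increase a label. We show by induction on $\ell(a)$ that $p(a)$ does not decrease, where $p$ and $\ell$ refer to the graph before the deletions. If $\ell(a)=0$, then $p(a)=0$ and there is nothing to prove.

Otherwise a shortest optimal walk starts with an arc $a\to r$, where $p(a)=p(r)-w(a)$ and $\ell(r)=\ell(a)-1$. The ordering gives $p(r_a)\ge p(r)$, and the arc $a\to r_a$ gives $p(a)\ge p(r_a)-w(a)$. Hence $p(r_a)=p(r)$, and so $\ell(r_a)\le\ell(r)$. A shortest optimal walk from $r_a$ starts with an arc $r_a\to b$, where $p(r_a)=w(r_a)+p(b)$ and $\ell(b)<\ell(a)$. By induction $b$ keeps its label. The retained arcs $a\to r_a\to b$ then show that $a$ keeps its label too. □

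**Lemma 4.** *Every replacement in step 5 increases $f(M)$ by at least $\delta$.*

*Proof.* Let $C$ be a simple cycle of positive gain with $t$ vertices in $M$, and let

$$z=\mathbf 1_M+\tfrac1t\,(\mathbf 1_{C\cap R}-\mathbf 1_{C\cap M}).$$

This vector is the average of the $\mathcal M_1$-bases $M-a+r$ over the arcs $a\to r$ of $C$. It is also the average of the $\mathcal M_2$-bases $M-b+r$ over the arcs $r\to b$ of $C$. By Fact 2, it is a convex combination of common bases inside $M\cup R$. Since $w\cdot z>w(M)$ and all weights are multiples of $\delta$, the new basis $M'$ satisfies

$$w(M'\setminus M)-w(M\setminus M')\ge\delta.$$

The unrounded marginals in step 2 sum to $f(M)$. By submodularity, those belonging to $M\cap M'$ sum to at most $f(M\cap M')$. Hence $f(M\cap M')\ge f(M)-w(M\setminus M')$.

Now add the items of $M'\setminus M$ to $M\cap M'$ in the order of their latest insertion into $R$. When such an item $r$ received its current weight, $M\cup R$ contained $M\cap M'$ and all the items that precede $r$ in this order. By submodularity, adding $r$ gains at least $w(r)$. Therefore

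$$f(M')\ge f(M)-w(M\setminus M')+w(M'\setminus M)\ge f(M)+\delta.\qquad\square$$

*Proof of Theorem 2.* Labels are multiples of $\delta$ and are attained by simple paths. Since $w(r)\le W$ for $r\in R$, we have $0\le p(a)\le kW$ for $a\in M$. An insertion that does not end the phase lowers no label and raises some $p(a)$ by at least $\delta$. Pruning preserves the labels on $M$ by Lemma 3. So a phase has at most $k^2W/\delta+1$ insertions.

By Lemma 4 and $f(M)\le kW$, there are at most $kW/\delta+1$ phases. The running time is therefore polynomial. The returned $R$ is either empty or the result of step 6, so it is independent in $\mathcal M_1$.

Let $O$ be a common basis, and let $\pi_1,\pi_2:O\setminus M\to M\setminus O$ be the bijections of Fact 3 for the two matroids. Fix $o\in O\setminus M$, and put $a=\pi_1(o)\in E_1(o)$ and $b=\pi_2(o)\in E_2(o)$. Then

$$f(o\mid M\cup R)\le w(a)+p(a)-p(b)+\delta.\tag{3}$$

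For $o\notin R$ this follows from the stopping rule. For $o\in R$ the left side is zero, and the walk $a\to o\to b$ gives $w(a)+p(a)-p(b)\ge w(o)\ge0$.

When we sum (3) over $o$, the labels cancel, because $\pi_1$ and $\pi_2$ are bijections onto the same set. Thus

$$\begin{aligned}f(O)&\le f(M\cup R)+\sum_{o\in O\setminus M}f(o\mid M\cup R)\\&\le f(M\cup R)+w(M)+k\delta\\&\le f(M\cup R)+f(M)+2k\delta.\end{aligned}$$

Finally, $2k\delta=\varepsilon W$ and $f(M\cup R)\le f(M)+f(R)$. □

To apply Theorem 2 to problem 1, we use connected components as clusters, as FAIR-FLOW does.

**Theorem 3.** *For all constants $D\ge1$ and $\varepsilon>0$, problem 1 on $\mathcal U_D$ with any monotone submodular utility has an approximation algorithm with factor*

$$D+1+\varepsilon\quad\text{if }D\ge2,\qquad\qquad D+1+\frac{2-D}{2(e-1)}+\varepsilon\quad\text{if }1\le D<2.$$

*Proof.* Discard the groups with quota zero. Every remaining item lies in some fair set, so $W\le OPT$. Let $\mathcal M_1$ be the partition matroid whose bases are the fair sets.

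For each pairwise distance $t$, take as clusters the connected components of the graph with edges $\{x,y\}$ for $d(x,y)<t$. Let $\mathcal M_2$ be the matroid of collision-free sets of size at most $k$. If a fair collision-free set exists, run FALLBACK and extend $R$ to a fair set $T$. Both $M$ and $T$ become candidates, and $div(M)\ge t$. One further candidate is a fair set $S_1$ that is $(\frac e{e-1}+\varepsilon)$-approximate for $f$. We return the best candidate, and call its value $A$.

Let $S^*$ be optimal, let $\gamma=div(S^*)$, and let $t$ be the smallest pairwise distance that is at least $\gamma/D$. Let $u$ be an ultrametric with $u\le d\le Du$. Two items in the same cluster are joined by hops of $d$-length below $\gamma/D$. Their $u$-distance is therefore below $\gamma/D$, and their $d$-distance is below $\gamma$. So $S^*$ is collision-free, and for this $t$ we have

$$f(S^*)\le f(T)+2f(M)+\varepsilon\,OPT,\qquad\gamma\le D\,div(M).\tag{4}$$

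If $D\ge2$, then (4) gives

$$(1-\varepsilon)\,OPT\le f(T)+D\,val(M)\le(D+1)A.$$

If $D<2$, we bound a $D/2$ fraction of $f(S^*)$ using (4) and the rest using $S_1$:

$$\begin{aligned}(1-\varepsilon)\,OPT&\le\tfrac D2f(T)+D\,val(M)+\left(1-\tfrac D2\right)\left(\tfrac e{e-1}+\varepsilon\right)f(S_1)\\&\le\left(D+1+\tfrac{2-D}{2(e-1)}+\varepsilon\right)A.\end{aligned}$$

Rescaling $\varepsilon$ completes the proof. □

The proof works for the bases of any matroid in place of the fair sets. The candidates do not depend on $\lambda$, so one run serves every choice of the trade-off parameter.

## 4 Evaluation of the Approximation Factor

In this section we compute the resulting worst-case factors and compare them with those of two-round algorithms.

**Diversity alone:** We use a standard reduction. Satisfiability is NP-hard when each variable occurs at most three times [20]. After eliminating pure literals and flipping variables, we may assume that each variable has at most one negative and at most two positive occurrences. We may also assume that there are at least two clauses.

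Make each occurrence an item and each clause a group with quota 1. The formula is satisfiable exactly when some fair set contains no two opposite occurrences of a variable.

For $1\le D\le2$, put opposite occurrences at distance 1 and all other pairs at distance $D$. This *clause instance* lies in $\mathcal U_D$. Its optimum is $D$ if the formula is satisfiable and 1 otherwise. On the line, place the negative occurrence of variable $j$ at $4j$ and its positive occurrences at $4j\pm1$. The optimum is then at least 2 if the formula is satisfiable and 1 otherwise.

**Corollary 1.** *Assume P ≠ NP.*

*(a) Problem 1 has no $(3-\varepsilon)$-approximation, even on the line with a topic count and unit quotas.*

*(b) For $1\le D\le2$, we have $\rho(\mathcal U_D)=D$ and $\tau_{top}(\mathcal U_D)=D+1$.*

*(c) $\tau_{sub}(\mathcal U_2)=3$.*

*Proof.* The instances above give $\rho\ge2$ on the line and $\rho(\mathcal U_D)\ge D$. The second inequality in (4), applied with $f=0$, gives $\rho(\mathcal U_D)\le D$. Parts (a) and (b) now follow from Theorem 1, whose reduction adds only groups with quota 1. Part (c) follows from (b) and Theorem 3. □

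**The price of two rounds:** No choice of subroutines allows a two-round algorithm to match Theorem 3 when $D\le2$.

**Theorem 4.** *Let $1\le D\le2$. Unless P = NP, no deterministic polynomial-time two-round algorithm achieves a constant factor $\alpha<D+\frac e{e-1}$ on $\mathcal U_D$, even for coverage utilities.*

*Proof.* Let $c=1-1/e$. Choose $\sigma\in(0,1)$ with $(1+cD)/(c+2\sigma)>\alpha$, and let $K=\lceil2/\sigma\rceil$. Given a formula $\varphi$ of the above form, build a dataset with unit quotas from three parts.

1. The clause instance of $\varphi$.
2. A coverage part. Apply Fact 1 so that any $q$ sets cover at most $(c+\sigma)|U|$ elements if $\varphi$ is unsatisfiable. Create $q$ groups, each containing $K$ numbered copies of every set.
3. Three groups of three items each. These nine items are arranged into three clusters, each containing one item from every group. Denote the arrangement by $\pi$.

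For $j\in[K]$, let $f_j$ count the elements of $U$ covered by the selected copies numbered $j$. Let $d_\pi$ equal $\sigma$ inside a cluster, 1 between opposite occurrences, and $D$ for all other pairs. Then $d_\pi\in\mathcal U_D$. Choose a rational $\lambda$ with $c|U|\le\lambda\le\min\{c+\sigma,1\}|U|$.

Run the algorithm on each of the constantly many instances $(f_j,d_\pi)$. Its first set $S_1$ depends only on $j$, and its second set $S_2$ depends only on $\pi$. If $\varphi$ is unsatisfiable, every run satisfies

$$f_j(S_1)\le(c+\sigma)|U|\qquad\text{and}\qquad div(S_2)\le1.\tag{5}$$

Now let $\varphi$ be satisfiable. Every one of the instances has $OPT\ge(1+cD)|U|$. Choose $j$ and $\pi$ independently and uniformly. The set $S_1$ avoids a collision with probability $3!/3^3=2/9$. Every fair set $S$ satisfies $\sum_jf_j(S)\le|U|$, so $f_j(S_2)>\sigma|U|$ with probability at most $1/(\sigma K)\le1/2$.

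Hence in some run $div(S_1)\le\sigma$ and $f_j(S_2)\le\sigma|U|$. If (5) held in that run, both sets would have value at most $(c+2\sigma)|U|<OPT/\alpha$, contradicting the guarantee. So checking (5) in all runs decides $\varphi$. □

**General metrics:** Theorem 1 also identifies a barrier at factor 4.

**Corollary 2.** *If problem 1 with topic counts has a $(4-\varepsilon)$-approximation on general metrics, then fair Max-Min diversification has a 2-approximation on general metrics for any number of groups.*

*Proof.* Theorem 1(b) gives an approximation for fair Max-Min diversification with a factor below 3. Guess the optimum $\gamma$ and join two items when their distance is below $\gamma/2$. Let $d'$ be the hop distance in this graph, truncated at 3. An optimal set has $d'$-diversity 3. Run on $d'$, the approximation therefore returns a fair set with no adjacent pair, whose $d$-diversity is at least $\gamma/2$. □

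Ansari et al. [2] ask whether such a 2-approximation exists even for constant $m$.

**Summary:** Assuming P ≠ NP, the best factors, in the sense of infima, are as follows.

| Metrics | Diversity alone | With a topic count | With a submodular utility | Two rounds, submodular utility |
|---|---|---|---|---|
| Ultrametrics | $1$ | $2$ | between $2$ and $2.30$ | $1+\frac e{e-1}\approx2.58$ |
| $\mathcal U_2$ | $2$ | $3$ | $3$ | $2+\frac e{e-1}\approx3.58$ |
| The line; all metrics | $\rho\ge2$ | $\rho+1$ | between $\rho+1$ and $\rho+\frac e{e-1}$ | at most $\rho+\frac e{e-1}$ |

We do not determine $\rho$ for the line or for general metrics. We also leave open whether $\tau_{sub}=\rho+1$ on these two classes and on ultrametrics. All our lower bounds use an unbounded number of groups.
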